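\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[]{What a Nonlocal Gradient Flow Does to Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Discrepancy, gradient flow, energy functional, Latin hypercube.}
\subjclass[2020]{11K38, 42B05, 82C22.}

\begin{abstract} Let $X$ be a set of $N$ points in $\T^d$, $d \geq 2$, moving under the gradient flow of Steinerberger's energy
$$ E(X) = \sum_{m \neq n} \prod_{k=1}^{d} \left(1 - \log \left|2 \sin \pi (x_{m,k} - x_{n,k}) \right|\right).$$
In experiments this flow lowers the discrepancy. We show that it essentially replaces every coordinate by its rank, with an error bound that is sharp in every dimension. It follows that the flow never multiplies the star discrepancy by more than $C_d(\log N)^d$, that its limit retains the classical bounds for Halton, Sobol and Niederreiter points, and that it improves random points only by a constant factor, with an explicit limit law. The flow can also do harm: some sets of discrepancy $\mathcal{O}((\log N)^{d-1}/N)$ end up with discrepancy $\sim (\log N)^{d+1}/N$. In the plane, the worst possible loss is therefore a factor of exact order $(\log N)^2$.
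\end{abstract}

\maketitle

\section{Introduction}
\subsection{Introduction.} Steinerberger \cite{stein} proposed to improve a given set $X = \{x_1, \dots, x_N\}$ in $\T^d \cong [0,1)^d$ by gradient descent on
$$ E(X) = \sum_{m \neq n} \prod_{k=1}^{d} g(x_{m,k} - x_{n,k}), \qquad g(s) = 1 - \log |2 \sin \pi s|.$$
The functional comes from a heuristic based on the Erd\H{o}s--Tur\'an--Koksma inequality. The target is the star discrepancy
$$ D_N^*(X) = \sup_{u \in [0,1]^d} \left| \frac{\#\{n : x_n \in [0,u]\}}{N} - u_1 \cdots u_d \right|.$$
It went down in every experiment reported in \cite{stein}: from $0.12$ to $0.05$ for $100$ random points, and by smaller amounts for the classical constructions.

\subsection{The problem.} Most work on energies of this kind concerns their global minimizers. The procedure of \cite{stein} is local, and its output depends on its input. We ask about this dependence.
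\begin{quote}
\textbf{Question.} Can the output of the flow be read off from the input? Can it be worse than the input and, if so, by how much?
\end{quote}
The decay of the energy says little here, since it yields discrepancy bounds only at the scale $N^{-1/2}$, up to logarithms. We work with the equations of motion instead and locate every point of the output. For random points and for Halton, Sobol and Niederreiter points, the precision is $N^{-1}$ up to logarithms.

\subsection{Related results.} It is shown in \cite{stein} that planar lattice rules are critical points of $E$, and that some of them are stable under moving one point. Bilyk, Nagel \& Ruohoniemi \cite[Theorem 4.2]{bnr} prove that, for products of log-convex potentials, a lattice minimizes the energy among all sets whose coordinates are ordered in the same way. Convexity on such order cells was used earlier by Hinrichs \& Oettershagen \cite{ho}, and our Proposition \ref{prop:flow} is an instance of this idea. The paper \cite{bnr} also asks when minimizers are Latin hypercube sets, and observes that this typically fails for $N=4$. Theorem \ref{thm:rank} measures how far a local minimizer of $E$ can be from such a set.

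Replacing coordinates by ranks was studied under the name \emph{Latinization} by Saka, Gunzburger \& Burkardt \cite{sgb}, who found numerically that it lowers $D_N^*$. The importance of the order of the coordinates is emphasized in \cite{cdkp}. Cl\'ement et al.\ \cite{clement} run gradient descent on $L^2$-discrepancies. They report that it does not make sets worse, and they conjecture that it is limited by the difficulty of reordering points. We know of no earlier estimate below the scale $N^{-1/2}$ along the flow of $E$ outside the order cells of lattices, and of no earlier example in which it raises the order of the discrepancy.

Two of our tools come from random matrix theory: the loop equation of a log-gas, and the study of its dynamic version along characteristics, as in Huang \& Landon \cite{hl}. The difficulty here is that each pair of particles has its own interaction strength, which depends on the other, equally unknown, coordinates.

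\subsection{Outline of the paper.} \S 2 states the results, some of which are collected in Table 1. \S 3 derives and analyzes an equation for a single coordinate, and \S 4 proves the theorems. Throughout, $d \geq 2$, $N \geq 3$ and $L = \log N$. Implicit constants depend only on $d$ unless we say otherwise.

\begin{table}[h!]
\begin{tabular}{l|c|c}
Type of set & $N D_N^*$ before & $N D_N^*$ after \\[0.05cm]
arbitrary & $K$ & $\lesssim K L^d$ \\[0.05cm]
Halton, Sobol, Niederreiter & $\lesssim L^d$ & $\lesssim L^d$ \\[0.05cm]
random points & $\sim \sqrt{N}$ & $\sim \sqrt{N}$ \\[0.05cm]
the sets of \S 4.3 & $\lesssim L^{d-1}$ & $\sim L^{d+1}$
\end{tabular}
\vspace{3pt}
\caption{The effect of the flow.}
\end{table}

\section{The gradient flow}
\subsection{The flow.} Let $x_1, \dots, x_N \in [0,1)^d$ have finite energy, so that no two points share a coordinate. The order cell of $X$ is the open convex set
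$$ \Omega = \left\{ Y \in (\mathbb{R}^d)^N : 0 < y_{n,k} - y_{m,k} < 1 \ \mbox{whenever}\ x_{m,k} < x_{n,k} \right\}.$$
We write $Y(t)$ for the solution of $\dot{Y} = - \nabla E(Y)$ that starts at $Y$. Points are reduced modulo $1$ whenever they are counted.

\begin{proposition}\label{prop:flow} For $Y \in \Omega$, the flow exists for all time, stays in $\Omega$ and preserves the barycenter. It converges exponentially to the unique critical point $Y(\infty) \in \Omega$ with that barycenter. The distance between two solutions in $\Omega$ is nonincreasing, and so is $|\nabla E(Y(t))|$.
\end{proposition}

In particular, any descent method that converges to a critical point without reordering the points produces a translate of $X(\infty)$.

\subsection{Latinization.} The Latinization $X^\sharp \in \Omega$ of $X$ is given by
$$ x^\sharp_{n,k} = \frac{1}{N} \#\{ m : x_{m,k} < x_{n,k}\}.$$
A \emph{box} is a product of arcs of $\T$, where points and $\T$ itself count as arcs. Let $\mu_X(B)$ be the number of points of $X$ in $B$, and put
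$$ \Delta(X) = \sup_{B} \big| \mu_X(B) - N|B| \big|, \qquad \chi(X) = \sup_B \left( \sqrt{\mu_X(B)} - \sqrt{N|B|} \right)^2.$$
Both quantities are translation invariant, and
$$ N D_N^* \leq \Delta \leq 4^d N D_N^*, \qquad 1 \leq \chi \leq \Delta.$$
The quantity $\chi$ tolerates square-root fluctuations and is often much smaller than $\Delta$. We will see that it is $\mathcal{O}(1)$ for Halton and Sobol points, that it is $\mathcal{O}(\log N)$ for random points, and that always $\chi(X^\sharp) \lesssim \chi(X)$.

\begin{thm}\label{thm:rank} Let $\tau = N^{-1}\sum_n (x_n - x_n^\sharp)$. Then
$$ \max_{n} \left| x_n(\infty) - x_n^\sharp - \tau \right| \lesssim \chi(X^\sharp) \frac{(\log N)^d}{N}.$$
\end{thm}

\subsection{Gains and losses.} The next result holds at all times, so it also applies when the flow is stopped early.

\begin{thm}\label{thm:all} For all $0 \leq t \leq \infty$,
$$ D_N^*(X^\sharp) \lesssim D_N^*(X(t)) \lesssim (\log N)^d D_N^*(X).$$
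\end{thm}

The experiments might suggest that the logarithms are an artifact of the proof. They are not.

\begin{thm}\label{thm:bad} For every $d \geq 2$ and all large $N$, there is a set $X$ of finite energy with $\chi(X^\sharp) \lesssim \log N$ such that
$$ D_N^*(X) \lesssim \frac{(\log N)^{d-1}}{N} \qquad \mbox{and} \qquad D_N^*(X(\infty)) \sim \frac{(\log N)^{d+1}}{N}.$$
\end{thm}

Moving all points by at most $r$ changes $\Delta$ by $\mathcal{O}(Nr)$. Hence the factor $(\log N)^d$ in Theorem \ref{thm:rank} is sharp in every dimension. The factor in Theorem \ref{thm:all} is sharp for $d=2$, even among sets whose discrepancy has the optimal order $N^{-1} \log N$. Theorem \ref{thm:bad} is asymptotic and does not conflict with experiments at $N \approx 100$.

\subsection{Classical and random sets.} A $(t_0,d)$-sequence in base $b$ is a sequence $(u_l)_{l \geq 0}$ in which every block $a b^{t_0+j} \leq l < (a+1) b^{t_0+j}$ puts exactly $b^{t_0}$ points into each $b$-adic box of volume $b^{-j}$. The sequences of Sobol and Niederreiter are examples \cite{nied}.

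\begin{cor}\label{cor:classical} Let $X$ consist of the first $N$ terms of a Halton sequence or of a $(t_0,d)$-sequence, with any ties broken by moves of size at most $1/N$. Then
$$D_N^*(X(\infty)) \lesssim \frac{(\log N)^d}{N},$$
with a constant depending on $d$, $t_0$ and the bases.
\end{cor}

Let $W$ be the pinned Brownian sheet, the centered Gaussian process on $[0,1]^d$ with covariance $\prod_k \min(u_k,v_k) - \prod_k u_k v_k$. For independent uniform points it is classical that $\sqrt{N} D_N^*(X) \rightarrow \sup |W|$ in distribution.

\begin{cor}\label{cor:random} For independent uniform points, $\sqrt{N} D_N^*(X(\infty)) \rightarrow \sup |W^\sharp|$ in distribution, where
$$ W^\sharp(u) = W(u) - \sum_{k=1}^{d} W(1, \dots, 1, u_k, 1, \dots, 1) \prod_{j \neq k} u_j.$$
\end{cor}

For $d=2$ this is the Brownian pillow. Its largest standard deviation is $1/4$, against $1/2$ for $W$, which fits the drop from $0.12$ to $0.05$ seen in \cite{stein}.

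\section{Derivation of an Equation for One Coordinate}
\subsection{Convexity and separation.}
\begin{proof}[Proof of Proposition \ref{prop:flow}] We have $g \geq 1 - \log 2$, $g'(s) = -\pi \cot \pi s$ and $g''(s) = \pi^2/\sin^2 \pi s$. On $(0,1)$,
$$ (\log g)''(s) = \pi^2\, \frac{g(s) - \cos^2 \pi s}{g(s)^2 \sin^2 \pi s} \gtrsim 1.$$
Indeed, the denominator is bounded, and the numerator equals $a^2 - \log 2a \geq (1 - \log 2)/2$ with $a = \sin \pi s$. (Its positivity is also used in \cite[\S 4.1]{stein}.) The Hessian of $\prod_k g(s_k) = \exp \sum_k \log g(s_k)$ is therefore at least a fixed positive multiple of the identity, and on $\Omega$
$$ \nabla^2 E [\xi, \xi] \gtrsim \sum_{m \neq n} |\xi_m - \xi_n|^2.$$
Thus $E$ is convex on $\Omega$, and strongly convex on each slice with fixed barycenter. The slices are bounded, $E$ tends to infinity at their boundary, and the flow preserves them because $E$ is translation invariant. This gives existence, uniqueness of the critical point and exponential convergence. The last two claims follow by differentiating $|Y(t) - Z(t)|^2$ and $|\nabla E(Y(t))|^2$ and using convexity.
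\end{proof}

Theorems \ref{thm:rank} and \ref{thm:all} are trivial for bounded $N$, so from now on $N$ is large. Let $\Theta$ be defined like $\Delta$, using only boxes that restrict a single coordinate. A set is \emph{$\delta$-separated} if any two of its points are at distance at least $\delta$ in $\T$ in each coordinate. For the rest of \S 3 we fix
\begin{equation}\label{eq:standing}
\mbox{an $N^{-3}$-separated}\ Y \in \Omega \quad \mbox{and} \quad A \geq \max\{ \chi(X^\sharp), \chi(Y), \Theta(Y)\}.
\end{equation}
Our goal is $\Theta(Y(t)) \lesssim A L^d$. We single out one coordinate, say the first, and write $y_n(t) = (s_n, v_n) \in \T \times \T^{d-1}$. Then
\begin{equation}\label{eq:motion}
\dot{s}_n = 2\pi \sum_{m \neq n} w_{mn} \cot \pi (s_n - s_m), \qquad w_{mn} = \prod_{k=2}^{d} g(y_{m,k}(t) - y_{n,k}(t)).
\end{equation}

\begin{lem}\label{lem:sep} For all $0 \leq t \leq \infty$, the set $Y(t)$ is $\delta$-separated with $\delta = N^{-7}$.
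\end{lem}
\begin{proof} We have $|\nabla E(Y(t))| \leq |\nabla E(Y)| \lesssim N^5$. Let $\delta_*$ be the smallest gap of $Y(t)$ in any coordinate, and suppose it occurs in the first. Then $1 \lesssim w_{mn} \lesssim \delta_*^{-1/2}$. Some other gap in this coordinate has length at least $1/N$. Cutting the circle there and relabeling, we have $s_1 < \dots < s_N \leq s_1 + 1 - 1/N$ and $s_{j+1} - s_j = \delta_*$ for some $j$. Summing \eqref{eq:motion} over $n > j$ gives
$$ \sum_{m \leq j < n} w_{mn} \cot \pi (s_n - s_m) \lesssim N^6.$$
One term is $\gtrsim \delta_*^{-1}$, and every cotangent is at least $-N$. Hence $\delta_*^{-1} \lesssim N^6 + N^3 \delta_*^{-1/2}$, and so $\delta_* \gtrsim N^{-6}$.
\end{proof}

\subsection{An average over boxes.} As in P\'olya's criterion, we write $g$ as a mixture of tent functions. Let $\kappa_1$ be the measure on arcs that gives mass $g(1/2)$ to $\T$ and has density $g''(r)\, da\, dr$ on the arcs $[a,a+r)$ with $a \in \T$ and $\delta \leq r \leq 1/2$. If $s, s' \in \T$ are at distance $\rho$, then
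\begin{equation}\label{eq:tent}
\kappa_1 \{ I : s,s' \in I\} = g(1/2) + \int_{\delta}^{1/2} (r - \rho)_+\, g''(r)\, dr.
\end{equation}
For $\rho \geq \delta$ this equals $g(s-s')$ by Taylor's formula. For $\rho = 0$ it is a number $G \sim L$. Since $\int_\T g = 1$, the integral of \eqref{eq:tent} over $s'$ is a constant $\beta = 1 - \mathcal{O}(\delta)$.

Let $\kappa_d$ and $\kappa$ be the corresponding product measures on boxes in $\T^d$ and $\T^{d-1}$. By Lemma \ref{lem:sep},
$$ \int \left( \mu_{Y(t)}(B) - N|B| \right)^2 d\kappa_d(B) = E(Y(t)) + N G^d - N^2 \beta^d.$$
This is nonincreasing in $t$. At $t=0$ it is at most $4 A N G^d$, because every set $Z$ satisfies
\begin{equation}\label{eq:chi}
(\mu_Z(B) - N|B|)^2 \leq 2 \chi(Z) \left(\mu_Z(B) + N|B|\right).
\end{equation}
For boxes $B \subset \T^{d-1}$, let $p(B) = \#\{n : v_n \in B\}/N$ and $\lambda(B) = |B|$. We write $\|\cdot\|_{\kappa}$ for the norm of $L^2(\kappa)$. Keeping only the boxes $\T \times B$ in the integral above, we obtain
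\begin{equation}\label{eq:p}
\|p - \lambda\|_\kappa^2 \lesssim \frac{AL^d}{N}, \qquad \|p\|_\kappa^2 = \beta^{d-1} + \|p - \lambda\|_\kappa^2 = 1 + \mathcal{O}\left(\frac{AL^d}{N}\right).
\end{equation}

For $a \in \mathbb{C}^N$ we define two functions of the box $B \subset \T^{d-1}$,
$$ a(B) = \sum_{v_n \in B} a_n \qquad \mbox{and} \qquad \eps[a](B) = a(B) - p(B) \sum_{n} a_n.$$
A \emph{run} is the set of indices $n$ for which $s_n$ lies in a given arc. In the next two lemmas, $\kappa'$ is the restriction of $\kappa$ to a translation invariant family of boxes, and $G' = \kappa'\{B : 0 \in B\} \leq G^{d-1}$. The following estimate decouples the coordinates: it depends only on their order, which the flow cannot change.

\begin{lem}\label{lem:run} Every run $S$ satisfies $\| \eps[1_S] \|_{\kappa'}^2 \leq 16 A G' \# S$.
\end{lem}
\begin{proof} Let $B = I_2 \times \dots \times I_d$, and let $p_k(I_k)$ be the proportion of points of $Y(t)$ whose $k$-th coordinate lies in $I_k$. In $X^\sharp$, the same indices are cut out by an arc $I_k'$ of length exactly $p_k(I_k)$, and $S$ is cut out by an arc $J$ of length $\#S/N$. With $B' = \prod_k I_k'$ and $\nu = \mu_{X^\sharp} - N\, dx$,
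$$ \eps[1_S](B) = \nu(J \times B') - \frac{\# S}{N}\, \nu(\T \times B').$$
Applying \eqref{eq:chi} to $X^\sharp$ gives
$$ \eps[1_S](B)^2 \leq 4A \Big( \#\{n \in S: v_n \in B\} + \#S \cdot p(B) + 2\, \#S \prod_{k} p_k(I_k) \Big).$$
The bracket is the mass of $B$ under a positive measure on $\T^{d-1}$ of total mass $4\#S$. By Fubini's theorem, its $\kappa'$-integral is $4 G' \#S$.
\end{proof}

\subsection{A Burgers equation.} For $|z|<1$, let
$$ h_z(s) = \frac{e^{2\pi i s} + z}{e^{2\pi i s} - z}, \qquad h_n = h_z(s_n), \qquad H(z,t) = \sum_{n} h_n.$$
The real part of $h_z$ is the Poisson kernel, and $H \approx N$ expresses that the $s_n$ are evenly spread. If $z = e^{2\pi i \zeta}$, then $h_z(s) = -i \cot \pi(s - \zeta)$. The addition formula for the cotangent gives
$$(h_n - h_m) \cot \pi (s_n - s_m) = i(1 - h_m h_n).$$
Multiplying \eqref{eq:motion} by $h_n$ and symmetrizing, we find
\begin{equation}\label{eq:loop}
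\sum_n h_n \dot{s}_n = -\pi i\, \Phi, \qquad \mbox{where} \quad \Phi(z,t) = \sum_{m \neq n} w_{mn} (h_m h_n - 1).
\end{equation}
Since $\partial_s h_z = -2\pi i z\, \partial_z h_z$, it follows that
\begin{equation}\label{eq:burgers}
\partial_t H = -2\pi^2 z\, \partial_z \Phi.
\end{equation}
We now show that $\Phi \approx H^2 - N^2$, so that \eqref{eq:burgers} is a perturbed Burgers equation.

\begin{lem}\label{lem:error} Let $|z| = 1 - \eta$, and suppose that $|H(\cdot, t)| \leq 8N$ on the closed disk of radius $1-\eta$. Then $\sum_n |h_n| \lesssim N \log(e/\eta)$ and $\sum_n |h_n|^2 \lesssim N/\eta$. Every run $S$ satisfies
\begin{equation}\label{eq:epsh}
\| \eps[h 1_S] \|_{\kappa'}^2 \lesssim A G' N \max_{n \in S} |h_n| \lesssim \frac{A G' N}{\eta}.
\end{equation}
Moreover,
\begin{equation}\label{eq:Phi}
\Phi = H^2 - N^2 + \int \eps[h]^2 d\kappa + \mathcal{O}\left( \frac{A N L^d}{\sqrt{\eta}} + \frac{N L^{d-1}}{\eta} \right).
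\end{equation}
\end{lem}
\begin{proof} On an arc of length $\ell \in [\eta, 1]$, the Poisson kernel at a suitable point of modulus $1-\ell$ is $\gtrsim 1/\ell$. The arc therefore contains $\lesssim N \ell$ of the $s_n$. The set $\{|h_z| > u\}$ lies in an arc of length $\lesssim 1/u$, and it is empty for $u \geq 2/\eta$. Hence
$$\#\{n : |h_n| > u\} \lesssim N/u \qquad \mbox{for all}\ u > 0,$$
which bounds the two sums.

Let $f$ be one of the nonnegative functions $\Re h_z$, $(\Im h_z)_+$ and $(\Im h_z)_-$. The sets $\{f > u\}$ are arcs, since $h_z$ is a M\"obius function of $e^{2\pi i s}$. Thus $S_u = \{n \in S : f(s_n) > u\}$ is a union of at most two runs. We have $f 1_S = \int_0^M 1_{S_u} du$ with $M = \max_S |h_n|$. Minkowski's inequality and Lemma \ref{lem:run} give
$$ \| \eps[f 1_S] \|_{\kappa'} \lesssim \int_0^{M} \sqrt{A G' N/u}\, du \lesssim \sqrt{A G' N M},$$
which proves \eqref{eq:epsh}.

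For $m \neq n$ we have $w_{mn} = \kappa\{B : v_m, v_n \in B\}$, and so
$$ \Phi = \int h(B)^2 d\kappa - N^2 \|p\|_\kappa^2 - G^{d-1} \sum_n (h_n^2 - 1).$$
We insert $h(B) = H p(B) + \eps[h](B)$. Since $\int 1_B(v) |B|\, d\kappa = \beta^{d-1}$ for every $v$, we have $\int \lambda\, \eps[h]\, d\kappa = 0$. The error term in \eqref{eq:Phi} is therefore exactly
$$ (\|p\|_\kappa^2 - 1)(H^2 - N^2) + 2H \int (p - \lambda)\, \eps[h]\, d\kappa - G^{d-1} \sum_n (h_n^2 - 1).$$
The claimed bound follows from \eqref{eq:p}, \eqref{eq:epsh} and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Following the characteristics.} Let $F$ be the primitive of $\sum_n \delta_{s_n} - N\,ds$ with mean zero. Its oscillation is the contribution of the first coordinate to $\Theta(Y(t))$, and it lies between $\sup |F|$ and $2 \sup |F|$. Comparing Fourier coefficients shows that the Poisson integral of $F$ is
\begin{equation}\label{eq:poisson}
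(F * P_r)(s) = \frac{1}{2\pi} \Im \int_0^r \left( H(\rho e^{2\pi i s}, t) - N \right) \frac{d\rho}{\rho}.
\end{equation}

\begin{proposition}\label{prop:main} Assume \eqref{eq:standing}, and let $\eta_0 = C_1 A L^d/N$ with a sufficiently large $C_1 = C_1(d)$. For all $0 \leq t \leq \infty$, we have $|H(z,t) - N| \leq N/2$ whenever $|z| \leq 1 - \eta_0$, and
$$ \Theta(Y(t)) \lesssim A L^d.$$
\end{proposition}
\begin{proof} By continuity it suffices to treat finite $t$, and we may assume $\eta_0 < 1$. Write $\eta = 1 - |z|$ and
$$\omega(\eta) = A L^{d-1} \eta^{-1} + A L^d \eta^{-1/2}, \qquad \mbox{so that} \quad \omega(\eta_0) \leq 2N/C_1.$$
Until $C_1$ is chosen, implicit constants do not depend on it. Integration by parts gives $|H(z,0) - N| \leq \Theta(Y) \int_\T |h_z'| \lesssim A/\eta$. For large $C_1$ this is at most $N/4$ on the disk $|z| \leq 1 - \eta_0$.

Suppose that $|H - N| \leq N/2$ on this disk for $0 \leq t \leq t_1$. We have
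$$|\partial_z H| \leq \sum_n \frac{2}{|e^{2\pi i s_n} - z|^2} = \frac{2 \Re H}{1 - |z|^2} \leq \frac{2|H|}{\eta},$$
so Gr\"onwall's inequality along radii gives $|H| \leq 8N$ for $|z| \leq 1 - \eta_0/2$. By Lemma \ref{lem:error}, the holomorphic function $R = \Phi - H^2 + N^2$ satisfies $|R| \lesssim N \omega(\eta)$ on this larger disk. Cauchy's estimate then gives $|\partial_z R| \lesssim N \omega(\eta)/\eta$ for $\eta \geq \eta_0$.

Given $z_1$ with $0 < |z_1| = 1 - \eta_1 \leq 1 - \eta_0$, we solve $\dot{z} = 4\pi^2 z H(z,t)$ backwards in time from $z(t_1) = z_1$. Along the solution,
$$ \frac{d|z|}{dt} = 4\pi^2 |z| \Re H \geq 2\pi^2 N |z|,$$
so it stays in the disk down to time $0$. By \eqref{eq:burgers},
$$ \left| \frac{d}{dt} H(z(t),t) \right| = 2\pi^2 |z|\, |\partial_z R| \lesssim \frac{\omega(\eta)}{\eta} \frac{d|z|}{dt}.$$
Integrating in time, we obtain
\begin{equation}\label{eq:H}
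|H(z_1,t_1) - N| \lesssim \frac{A}{\eta_1} + \int_{\eta_1}^{1} \frac{\omega(\eta)}{\eta} d\eta \lesssim \omega(\eta_1).
\end{equation}
For large $C_1$, this shows that $|H(\cdot, t_1) - N| \leq N/4$ on the disk. By continuity, the value $N/2$ is never reached, and \eqref{eq:H} holds at all times.

For the second claim we may assume that $\eta_0$ is below a small absolute constant, since $\Theta \leq N$. Let $r = 1 - \eta_0$. We insert \eqref{eq:H} into \eqref{eq:poisson}, using the Schwarz lemma for $\rho \leq 1/2$, and get
$$ \sup |F * P_r| \lesssim \int_{\eta_0}^{1} \omega(\eta)\, d\eta \lesssim A L^d.$$
We finish with the smoothing argument of Berry and Esseen. Choose an absolute $C_0$ such that $P_r$ has mass at least $9/10$ on $[-C_0 \eta_0, C_0 \eta_0]$, and let $M = \sup |F|$. Since $F(s) + Ns$ is nondecreasing, one of $F$ and $-F$ is at least $M - 2C_0 N \eta_0$ on an arc of length $2 C_0 \eta_0$. At the center of that arc, $|F * P_r| \geq 4M/5 - 2C_0 N \eta_0$. Hence $M \lesssim AL^d$. The other coordinates are treated in the same way.
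\end{proof}

\section{Proof of the Theorems}
\subsection{Three inequalities.} Given integers $b_1, \dots, b_d \geq 2$, a box is \emph{elementary} if its $k$-th side is a $b_k$-adic interval for each $k$.

\begin{lem}\label{lem:elem} \emph{(a)} If $Z$ arises from $X$ by moving each coordinate of each point by at most $u/N$, then $\Delta(Z) \leq \Delta(X) + 2du$ and $\sqrt{\chi(Z)} \leq \sqrt{\chi(X)} + \sqrt{2du}$.

\emph{(b)} If $X$ has finite energy, then $\Delta(X^\sharp) \lesssim \Delta(X)$ and $\chi(X^\sharp) \lesssim \chi(X)$.

\emph{(c)} If $q \geq 1$ and $|\mu_X(B) - N|B|| \leq q$ for all elementary boxes, then $\chi(X) \lesssim q$, with a constant that also depends on the bases.
\end{lem}
\begin{proof} (a) Shrinking and enlarging $B$ gives boxes $B^\pm$ with $\mu_X(B^-) \leq \mu_Z(B) \leq \mu_X(B^+)$ whose volumes are within $2du/N$ of $|B|$.

(b) Let $B'$ have sides of length $\ell_k'$, and let its $k$-th side contain $n_k$ of the numbers $x^\sharp_{n,k}$. Then $|n_k - N \ell_k'| \leq 1$. In $X$, the same indices are cut out by an arc of some length $\ell_k$, and
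$$|n_k - N\ell_k| \leq \Delta(X), \qquad |\sqrt{n_k} - \sqrt{N \ell_k}| \leq \sqrt{\chi(X)}.$$
The product $B$ of these arcs satisfies $\mu_X(B) = \mu_{X^\sharp}(B')$. It remains to compare $|B|$ with $|B'|$ and $\sqrt{|B|}$ with $\sqrt{|B'|}$. For this we use $|\prod a_k - \prod a_k'| \leq \sum |a_k - a_k'|$, valid for numbers in $[0,1]$.

(c) By approximation we may assume that $B$ has side lengths $\ell_k > 0$. Put $M = N|B|$ and $K = 2 + M/q$. Round the $k$-th side inwards and outwards to a $b_k$-adic grid of mesh $\sim \ell_k/K$. This changes $M$ by $\lesssim M/K \leq q$, and each of the two new boxes is a disjoint union of $\lesssim (\log K)^d$ elementary boxes. Hence $|\mu_X(B) - M| \lesssim q (\log K)^d$. Now use $(\sqrt{a} - \sqrt{M})^2 \leq |a - M|$ if $M \leq q$, and $(\sqrt{a} - \sqrt{M})^2 \leq (a-M)^2/M$ if $M > q$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:rank} and \ref{thm:all}.}
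\begin{proof} Let $Z \in \Omega$ and $x_{m,k} < x_{n,k}$. The arc $[z_{m,k}, z_{n,k})$ contains exactly $N(x^\sharp_{n,k} - x^\sharp_{m,k})$ of the $k$-th coordinates of $Z$. Thus $z_{n,k} - x^\sharp_{n,k}$ and $z_{m,k} - x^\sharp_{m,k}$ differ by at most $\Theta(Z)/N$, and averaging over $m$ gives
\begin{equation}\label{eq:disp}
\Big| z_{n,k} - x^\sharp_{n,k} - \frac{1}{N} \sum_m (z_{m,k} - x^\sharp_{m,k}) \Big| \leq \frac{\Theta(Z)}{N}.
\end{equation}
For Theorem \ref{thm:rank}, take $Y = X^\sharp + \tau$. It satisfies \eqref{eq:standing} with $A = \chi(X^\sharp)$, and $Y(\infty) = X(\infty)$ by Proposition \ref{prop:flow}. Proposition \ref{prop:main} and \eqref{eq:disp} give the result.

The lower bound in Theorem \ref{thm:all} follows from Lemma \ref{lem:elem}(b), because the Latinization of $X(t)$ is a translate of $X^\sharp$ on the torus. For the upper bound, take
$$Y = (1 - N^{-2}) X + N^{-2} X^\sharp \in \Omega.$$
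This set is $N^{-3}$-separated and, by Lemma \ref{lem:elem}, satisfies \eqref{eq:standing} with some $A \lesssim \Delta(X)$. Proposition \ref{prop:flow} gives $|X(t) - Y(t)| \leq |X - Y| \lesssim 1/N$. By Proposition \ref{prop:main} and \eqref{eq:disp}, the set $X(t)$ is then pointwise within $\mathcal{O}(\Delta(X) L^d/N)$ of a translate of $X^\sharp$. Lemma \ref{lem:elem} yields $\Delta(X(t)) \lesssim \Delta(X) L^d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bad}.} Points that nearly agree in their last $d-1$ coordinates repel each other in the first coordinate with strength $\sim L^{d-1}$. We place groups of about $L$ such points at every dyadic distance to the right of $0$. Each of the $\sim L$ scales then pushes $\sim L^d$ points across $0$, while the initial counting errors of the different scales telescope.

\begin{proof} \textbf{1. The set.} Let $(u_l)_{l \geq 0}$ be the Sobol sequence in $[0,1)^{d-1}$, which is the van der Corput sequence if $d=2$. It is a $(t_0,d-1)$-sequence in base $2$. The \emph{error} of a list of $M$ points on a box $B$ is the absolute difference between its count in $B$ and $M|B|$. We use three standard facts \cite[Chapter 4]{nied}.
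\begin{enumerate}
\item[(i)] A string of consecutive terms has error $\mathcal{O}(1)$ on every dyadic box.
\item[(ii)] A block $a2^j \leq l < (a+1) 2^j$ has error $\mathcal{O}((1+j)^{d-2})$ on every box.
\item[(iii)] A string of at most $N$ consecutive terms has error $\mathcal{O}(L^{d-1})$ on every box.
\end{enumerate}
Let $q = \lceil L \rceil$. We form a new sequence $(\widetilde{u}_n)_{n \geq 0}$ by writing down $q$ copies of $u_0$ and then, for $j = 0, 1, 2, \dots$ in turn, $q$ copies of the whole block $U_j = (u_{2^j}, \dots, u_{2^{j+1}-1})$. The copies of $U_j$ occupy the positions $q2^j \leq n < q2^{j+1}$. Put
$$ Z = \left\{ (n/N, \widetilde{u}_n) : 0 \leq n < N \right\}.$$
Up to order, an initial string of $(\widetilde{u}_n)$ of length at least $q$ consists of $q$ copies of $(u_0, \dots, u_{2^j - 1})$, fewer than $q$ copies of $U_j$, and one string of $(u_l)$. Every initial string of length at most $N$ therefore has error $\lesssim q$ on dyadic boxes and error $\lesssim q L^{d-2} + L^{d-1}$ on all boxes. Taking differences and using Lemma \ref{lem:elem}(c), we obtain $\chi(Z) \lesssim q$ and $\Delta(Z) \lesssim L^{d-1}$.

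Let $X \subset [0,1)^d$ be any set of finite energy obtained from $Z$ by moving the last $d-1$ coordinates by at most $1/N$. By Lemma \ref{lem:elem}, $\Delta(X) \lesssim L^{d-1}$ and $\chi(X^\sharp) \lesssim q$. We apply \S 3 with $Y = X^\sharp$, $A \sim q$ and $t = \infty$, so that the $(s_n, v_n)$ are the points of $X(\infty) - \tau$. Since $|x_{n,k} - x^\sharp_{n,k}| \leq \Delta(X)/N$, Theorem \ref{thm:rank} gives
\begin{equation}\label{eq:close}
|(s_n, v_n) - (n/N, \widetilde{u}_n)| \leq \sigma := C L^{d+1}/N
\end{equation}
for some $C = C(d) \geq 1$. In particular $\Delta(X(\infty)) \lesssim L^{d+1}$. It remains to prove that $\sup |F| \gtrsim L^{d+1}$.

\medskip
\textbf{2. The equation at equilibrium.} Let $0 < \alpha \leq 1/10$ be a constant to be chosen, and let
$$ z = 1 - \eta, \qquad N^{\alpha} \leq N\eta \leq N^{2\alpha}, \qquad \Lambda = \frac{q L^{d-1} N}{\eta}.$$
Until $\alpha$ is chosen, implicit constants do not depend on it. The symbol $o(\cdot)$ refers to $N \rightarrow \infty$ with $\alpha$ fixed, uniformly in $\eta$. Proposition \ref{prop:main} shows that Lemma \ref{lem:error} applies at $z$. At a critical point, $\Phi = 0$ by \eqref{eq:loop}. The error in \eqref{eq:Phi} is $\lesssim \Lambda (L \sqrt{\eta} + 1/q)$, and so
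\begin{equation}\label{eq:equil}
\Im H^2 = - \Im \int \eps[h]^2 d\kappa + o(\Lambda).
\end{equation}
Call a box \emph{small} if all its sides are at most $r_0 = N^{-4\alpha}$, and split $\kappa = \kappa_{\rm s} + \kappa_{\rm l}$ into the small boxes and the others. We have $\kappa_{\rm l}\{B : 0 \in B\} \lesssim (1 + \alpha L) L^{d-2}$. For large $N$, \eqref{eq:epsh} gives
\begin{equation}\label{eq:large}
\|\eps[h]\|_{\kappa_{\rm l}}^2 \lesssim \alpha \Lambda \qquad \mbox{and} \qquad \|\eps[h]\|_{\kappa_{\rm s}}^2 \lesssim \Lambda.
\end{equation}

\medskip
\textbf{3. Negligible terms.} Let $n_0 = \lceil 2N\sigma \rceil$ and $T = \lceil N^{3\alpha} \rceil$. We split $h = h^0 + h^+ + h^{\rm far} + h^-$ according to the index ranges
$$[0,n_0), \qquad [n_0,T), \qquad [T,N-T), \qquad [N-T,N).$$
Then
$$ \eps[h](B) = h^+(B) + \eps[h^{\rm far}](B) + h^0(B) + h^-(B) - p(B) \sum_n (h_n - h_n^{\rm far}).$$
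Each of the last four terms has squared norm $o(\Lambda)$ in $L^2(\kappa_{\rm s})$.
\begin{itemize}
\item The range $[T,N-T)$ is a run on which $|h_n| \lesssim N/T$. By \eqref{eq:epsh}, the squared norm of $\eps[h^{\rm far}]$ is $\lesssim \Lambda N \eta/T \leq \Lambda N^{-\alpha}$.
\item The squared norm of $h^0(B)$ is at most $G^{d-1} (2n_0/\eta)^2 \lesssim \Lambda n_0^2 N^{-\alpha}$, and $n_0 \lesssim L^{d+1}$.
\item A copy of $U_j$ that meets the last $T$ positions has length $2^j > N/(4q) > T$. These positions thus hold at most two strings of $(u_l)$. The $\sigma$-neighborhood of a small box is covered by $\mathcal{O}(1)$ dyadic cubes of volume at most $1/T$. By (i) and \eqref{eq:close}, a small box contains $\mathcal{O}(1)$ of the $v_n$ with $n \geq N-T$. The squared norm of $h^-(B)$ is therefore $\lesssim G^{d-1} \sum_n |h_n|^2 \lesssim \Lambda/q$.
\item Small boxes satisfy $p(B) \leq r_0 + \Theta(X(\infty))/N \leq 2r_0$, so $\|p\|_{\kappa_{\rm s}}^2 \leq 2 r_0 G^{d-1}$. Since $\sum_n |h_n| \lesssim NL$, the last term has squared norm $\lesssim N^2 L^{d+1} r_0 \leq \Lambda L^2 N^{-2\alpha}$.
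\end{itemize}
Together with \eqref{eq:large} and the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:small}
\int \eps[h]^2 d\kappa_{\rm s} = \int h^+(B)^2 d\kappa_{\rm s} + o(\Lambda).
\end{equation}

\medskip
\textbf{4. The main term.} Write $h_n = a_n - i b_n$, where
$$ a_n = \frac{1 - z^2}{|e^{2\pi i s_n} - z|^2}, \qquad b_n = \frac{2z \sin 2\pi s_n}{|e^{2\pi i s_n} - z|^2}.$$
For $n_0 \leq n < T$ we have $0 < s_n < 1/2$. Hence all terms in
$$ - \Im \int h^+(B)^2 d\kappa_{\rm s} = 2 \sum_{n_0 \leq m,n < T} a_m b_n\, \kappa_{\rm s} \{B : v_m, v_n \in B\}$$
are nonnegative. Choose $j$ with $N\eta \leq q2^j < 2N\eta$. We keep only the pairs $m,n \in [q2^j, q2^{j+1})$ with $\widetilde{u}_m = \widetilde{u}_n$, of which there are at least $q^2 2^j \geq qN\eta$. For these pairs $s_m, s_n \in [\eta/2, 5\eta]$, and so $a_m b_n \gtrsim \eta^{-2}$. Moreover $|v_m - v_n| \leq 2\sigma$, and $g''(r) \geq r^{-2}$ gives
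$$ \kappa_{\rm s}\{B : v_m, v_n \in B\} \geq \left( \int_{4\sigma}^{r_0} \frac{dr}{2r} \right)^{d-1} \geq \left( \frac{L}{4} \right)^{d-1}.$$
The sum is therefore $\gtrsim qN\eta \cdot \eta^{-2} L^{d-1} = \Lambda$.

Combining this with \eqref{eq:equil}, \eqref{eq:large} and \eqref{eq:small}, we obtain
$$ 2 \Re H \cdot \Im H \geq (c - C'\alpha - o(1))\, \Lambda,$$
where $c, C' > 0$ depend only on $d$. We fix $\alpha = \min\{1/10, c/(2C')\}$. Since $0 < \Re H \leq 2N$, it follows that
$$\Im H(1 - \eta, \infty) \gtrsim \frac{q L^{d-1}}{\eta} \qquad \mbox{for} \quad N^{\alpha - 1} \leq \eta \leq N^{2\alpha - 1}.$$
Subtracting the values of \eqref{eq:poisson} at $s=0$ for the two extreme radii gives
$$ 2 \sup |F| \gtrsim q L^{d-1} \int_{N^{\alpha-1}}^{N^{2\alpha-1}} \frac{d\eta}{\eta} \gtrsim L^{d+1}. \qedhere$$
\end{proof}

\subsection{Proof of the Corollaries.}
\begin{proof}[Proof of Corollary \ref{cor:classical}] A Halton sequence visits an elementary box of volume $1/m$ exactly along one residue class modulo $m$, so its error on elementary boxes is at most $1$. For a $(t_0,d)$-sequence in base $b$, this error is at most $b^{t_0}$. Lemma \ref{lem:elem} gives $\chi(X^\sharp) \lesssim 1$. Together with the classical discrepancy bound \cite{nied}, it also gives $\Delta(X^\sharp) \lesssim \Delta(X) \lesssim L^d$. Now apply Theorem \ref{thm:rank} and Lemma \ref{lem:elem}(a).
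\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:random}] For a fixed box, $\mu_X(B)$ is binomial with mean $M = N|B|$. The Chernoff bound and the inequality $a \log (a/M) - a + M \geq (\sqrt{a} - \sqrt{M})^2$ give
$$\mathbb{P}\left( |\sqrt{\mu_X(B)} - \sqrt{M}| \geq u \right) \leq 2e^{-u^2}.$$
We take a union bound over the $\mathcal{O}(N^{2d})$ boxes with corners in $N^{-1} \mathbb{Z}^d$ and round arbitrary boxes to these. This shows that $\chi(X^\sharp) \lesssim \chi(X) \lesssim L$ with probability tending to $1$. In that event, by Theorem \ref{thm:rank} and since the coordinates of $X^\sharp + \tau$ are equispaced, the counts of $X(\infty)$ and $X^\sharp + \tau$ in any box differ by $\mathcal{O}(L^{d+1})$.

The empirical copula process
$$C_N(u) = N^{-1/2}\left(\mu_{X^\sharp}([0,u]) - N u_1 \cdots u_d\right)$$
converges weakly, in the supremum norm, to the continuous process $W^\sharp$. This is the case of the independence copula in \cite[Proposition 3.1]{segers}; the convention for ranks only changes $C_N$ by $\mathcal{O}(N^{-1/2})$. Finally, the box $[0,u] - \tau$ arises from $[0,u]$ by adding and subtracting at most $2d$ boxes that have a side of length at most $|\tau|$. Their errors, divided by $\sqrt{N}$, are bounded by a constant times the modulus of continuity of $C_N$ at scale $|\tau| + 1/N$, plus $\mathcal{O}(N^{-1/2})$. This tends to $0$ in probability because $\tau$ does. Hence $\sqrt{N} D_N^*(X(\infty)) - \sup |C_N| \rightarrow 0$ in probability.
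\end{proof}

For $d \geq 3$, Theorems \ref{thm:all} and \ref{thm:bad} place the largest factor by which the flow can multiply the discrepancy between $(\log N)^2$ and $(\log N)^d$. We do not know its order. Since Theorem \ref{thm:rank} is sharp, a better upper bound would have to use more about sets of small discrepancy than the inequality $\chi \leq \Delta$.

\end{document}
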